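# Universal Inputs for Integral Reinforcement Learning: Topological Lower Bounds on the Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy integral reinforcement learning (IRL) for the continuous-time LQR problem requires a matrix of integrated quadratic data to have rank $T_{\mathrm{IRL}}=n(n+1)/2+mn$. We ask how many samples guarantee this rank in advance. We consider noise-free open-loop experiments that must succeed on every controllable system with $n$ states, $m$ inputs, and a given bound on the spectral radius. For systems initially at rest, the least number of samples lies between $T_{\mathrm{IRL}}+(n-1)(m-2)/2$ and $T_{\mathrm{IRL}}+(m-1)n$, and it equals the upper value for a two-parameter family of dimensions. It equals $T_{\mathrm{IRL}}$ if and only if $m=1$, or $n=1$ and $m\in\{2,4,8\}$. The last three cases come from the complex numbers, the quaternions, and the octonions. The lower bounds follow from characteristic classes and hold for arbitrary inputs and integration intervals. Finally, we show that no order of persistency of excitation guarantees the rank for all initial states, and that recognizing the inputs that do is coNP-hard, already for $n=1$.

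**Index Terms:** Linear quadratic regulator (LQR), integral reinforcement learning, experiment design, persistency of excitation, characteristic classes.

## I. Introduction

Data-driven LQR methods replace the model by a data matrix, which must have full rank. Gießler, Thömmes, and Hohmann [1] compare two such parameterizations in continuous time. The closed-loop (CL) parameterization integrates the state and the input over $T$ intervals and needs rank $n+m$. The IRL parameterization integrates quadratic terms and needs rank $T_{\mathrm{IRL}}=n(n+1)/2+mn$.

The CL rank can be secured before the experiment by a persistently exciting input, which takes $mn$ samples beyond the minimum. For IRL, [1, Sec. III-C] lists $T_{\mathrm{IRL}}$ as the minimal number of samples and observes that no corresponding condition on the input is known. We show how good such a condition can be, in terms of both its length and the effort needed to check it.

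#### Literature Review

For linear data, persistency of excitation guarantees full rank for all controllable systems [2]. In discrete time it is also necessary, as shown in [3], from which we borrow the term *universal*. The continuous-time guarantee used in [1] is due to [4].

The IRL rank condition was introduced in [5] and is also assumed for value iteration [6]. A priori excitation of direct policy iteration in discrete time is named as an open problem in [7]. Conditions under which polynomials of the state are persistently exciting are given in [8], where they are imposed on the state trajectory. A weaker rank condition is used in [9], whose authors remark that excitation alone does not ensure it. We are not aware of an earlier lower bound that exceeds $T_{\mathrm{IRL}}$.

Several of our tools come from other fields. Topological obstructions to nonsingular bilinear maps go back to Hopf and Stiefel [10], and they bound measurement numbers in quantum tomography and phase retrieval [11], [12]. In system theory, the state bundle over the space of controllable pairs obstructs continuous canonical forms [13]. Our upper bounds adapt Sontag's dimension count for generic experiments [14]. Our hardness proof uses the complement property of phase retrieval [15] and a variant of known hardness constructions for degenerate vector configurations [16], [17].

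### A. Contributions

All results concern noise-free open-loop experiments on controllable systems with bounded spectral radius.

1. For systems at rest, we prove that $T_{\mathrm{IRL}}+2\lfloor n/2\rfloor\lfloor (m-1)/2\rfloor$ samples are necessary and $T_{\mathrm{IRL}}+(m-1)n$ are sufficient. The latter number is exact for $m=2^s+1$, $s\ge1$, and $n\equiv3\cdot2^{s-1}\pmod{2^{s+1}}$. We also determine all dimensions in which $T_{\mathrm{IRL}}$ samples suffice.
2. For unknown initial states, we consider piecewise-constant inputs with a short hold time and at least $n+1$ values per interval. Almost all of them are universal with $T_{\mathrm{IRL}}+(m+1)n$ samples. If $m$ is a power of two and $2m$ divides $n$, almost none is universal with fewer than $T_{\mathrm{IRL}}+mn$.
3. We show that persistency of excitation is insufficient at every order, and that deciding universality is coNP-hard when $n=1$ and $m$ is part of the instance.

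### B. Paper Organization

Section II defines universal experiments. Section III proves the lower bounds, and Section IV gives the constructions. Section V treats unknown initial states, and Section VI treats tests for universality. Section VII discusses examples and remaining gaps.

### C. Notation

The spectral radius of $A$ is $\varrho(A)$, and $e_i$ is the $i$th unit vector. The unit sphere in $\mathbb R^M$ is $S^{M-1}$. Real and complex projective spaces are $\mathbb{RP}^{M-1}$ and $\mathbb{CP}^{M-1}$. The field with two elements is $\mathbb F_2$. The coefficient of $t^k=t_1^{k_1}\cdots t_n^{k_n}$ in a power series $f$ is $[t^k]f$.

## II. Preliminaries

### A. The IRL Rank Condition

Consider the system
$$\dot x=Ax+Bu,\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}$$
An *experiment with $T$ samples* consists of a bounded measurable input $u:[0,t_f]\to\mathbb R^m$ and intervals $I_1,\dots,I_T\subseteq[0,t_f]$, all fixed in advance.

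Let $\mathcal Q$ be the space of quadratic forms $q(x,u)=x^\top Hx+u^\top Fx$. Its dimension is $T_{\mathrm{IRL}}$. The IRL data define the linear map
$$\Gamma:\mathcal Q\to\mathbb R^T,\qquad \Gamma q=\Big(\int_{I_j}q(x(t),u(t))\,dt\Big)_{j=1}^T. \tag{2}$$
The *rank condition* [5], [1, Assumption 3] states that $\Gamma$ is injective. It is invariant under changes of state coordinates.

The condition is equivalent to unique solvability of the policy evaluation in [5]. Indeed, for a stabilizing gain $K$, the regression matrix for the unknowns $P=P^\top$ and $W$ is $\Gamma$ composed with
$$(P,W)\mapsto 2x^\top P(Ax+Bu)-2(u+Kx)^\top Wx .$$
If this form vanishes, then $W=B^\top P$ and $(A-BK)^\top P+P(A-BK)=0$, so $P=0$. The displayed map is therefore a bijection onto $\mathcal Q$.

### B. Universal Experiments

Fix $\rho>0$, and let $\Sigma_\rho$ be the set of controllable pairs $(A,B)$ with $\varrho(A)\le\rho$.

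**Definition 1.** An experiment is *universal at rest* if the rank condition holds for all $(A,B)\in\Sigma_\rho$ with $x(0)=0$. It is *universal* if the condition holds for all $(A,B)\in\Sigma_\rho$ and all $x(0)$. The least numbers of samples of such experiments are $T_{\mathrm r}(n,m)\le T_{\mathrm u}(n,m)$, and the *overhead* is
$$d(n,m)=T_{\mathrm r}(n,m)-T_{\mathrm{IRL}}\ge0 .$$

Multiplying all times by $c>0$ turns a universal experiment for $\Sigma_\rho$ into one for $\Sigma_{\rho/c}$, and likewise at rest. Hence these numbers do not depend on $\rho$.

A *grid experiment* has a hold time $h$ and consecutive intervals $I_j=[(j-1)\delta,j\delta]$ with $\delta=Nh$. On $I_j$, the input takes $N$ constant values, which are stacked in $w_j\in\mathbb R^{mN}$. "Almost every" refers to Lebesgue measure on $w=(w_1,\dots,w_T)$.

If $(A,B)$ is controllable and $\varrho(A)h<\pi$, the zero-order-hold discretization of (1) is controllable [18].

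### C. Characteristic Classes

We use the following facts from [19].

- **(F1)** The total Stiefel–Whitney class $\mathsf w$ is multiplicative on direct sums. So is the total Pontryagin class $\mathsf p$ if the integral cohomology of the base has no torsion. For a real bundle of rank $r$, $\mathsf w_k=0$ if $k>r$, and $\mathsf p_k\in H^{4k}$ vanishes if $2k>r$.
- **(F2)** The mod 2 cohomology of $(\mathbb{RP}^{M-1})^n$ is $\mathbb F_2[t_1,\dots,t_n]/(t_1^M,\dots,t_n^M)$. The tautological line bundles satisfy $\mathsf w(L_i)=1+t_i$ and $\mathsf w(L_i\otimes L_j)=1+t_i+t_j$.
- **(F3)** The integral cohomology of $(\mathbb{CP}^{m-1})^r$ is $\mathbb Z[t_1,\dots,t_r]/(t_1^m,\dots,t_r^m)$ with $\deg t_i=2$. The real plane bundle underlying $\bigotimes_iL_i^{\alpha_i}$ has $\mathsf p=1+(\sum_i\alpha_it_i)^2$.

## III. Lower Bounds

In this section, $A$ is fixed and only $B$ varies. If the rank condition always holds, the image of $\Gamma$ is a vector bundle over a product of projective spaces. The bundle is twisted and therefore needs additional room inside $\mathbb R^T$.

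### A. Real Modes

Define the power series
$$\omega=\prod_{i<j}(1+t_i+t_j)^{-1}\prod_{i=1}^n(1+t_i)^{-m}\in\mathbb F_2[[t_1,\dots,t_n]]. \tag{3}$$

**Lemma 1.** *Fix an experiment and continuous functions $\xi_i:[0,t_f]\to\mathbb R^M$. Suppose that $\Gamma$ is injective for $x_i=\beta_i^\top\xi_i$ and all $\beta_1,\dots,\beta_n\in S^{M-1}$. If $[t^k]\omega=1$ and all $k_i<M$, then*
$$T\ge T_{\mathrm{IRL}}+k_1+\dots+k_n .$$

*Proof.* The vectors $\Gamma(x_ix_j)$, $i\le j$, and $\Gamma(u_lx_i)$ are linearly independent for every $\beta$. The former are bilinear in $(\beta_i,\beta_j)$, and the latter are linear in $\beta_i$. Over $(\mathbb{RP}^{M-1})^n$, they therefore span line bundles isomorphic to $L_i\otimes L_j$ and $L_i$, respectively.

Their direct sum $V$ is a subbundle of the trivial bundle $\mathbb R^T$. The orthogonal complement $V^\perp$ has rank $T-T_{\mathrm{IRL}}$. By (F1) and (F2), $\mathsf w(V^\perp)=\mathsf w(V)^{-1}$ is the image of $\omega$, and its component of degree $\sum_ik_i$ is nonzero. ∎

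The next lemma reduces the coefficients of $\omega$ to a few binomial coefficients.

**Lemma 2.** *Partition $\{1,\dots,n\}$ into blocks whose sizes $n_a$ are powers of two. Let the multi-index $k$ take the value $\kappa_a$ on block $a$. Then, over $\mathbb F_2$,*
$$[t^k]\omega=[y^\kappa]\ \prod_a(1+y_a)^{m+n-1+\kappa_a-n_a}\prod_{a<b}\big(1+y_a^{n_b}y_b^{n_a}\big)^{-1}. \tag{4}$$

The proof is given in Appendix A.

**Theorem 1.**

1. *Let $0\le\kappa<m$, and let $\ell>\kappa$ be a power of two. If $\binom{m+n+\kappa-1}{\kappa}$ is odd, then $d(n,m)\ge\kappa\ell\lfloor n/\ell\rfloor$.*
2. *If $m=2^s+1$ with $s\ge1$ and $n\equiv3\cdot2^{s-1}\pmod{2^{s+1}}$, then $d(n,m)\ge(m-1)n$.*

*Proof.* Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct $\lambda_i\in[-\rho,0)$, and let $B$ have rows $b_i^\top$ with $b_i\in S^{m-1}$. Every such pair is controllable by the Hautus test. For $x(0)=0$,
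$$x_i=b_i^\top\xi_i,\qquad \xi_i(t)=\int_0^te^{\lambda_i(t-\tau)}u(\tau)\,d\tau. \tag{5}$$
Hence Lemma 1 applies with $M=m$ to every experiment that is universal at rest. It remains to find nonzero coefficients of $\omega$.

For claim 1, use $\lfloor n/\ell\rfloor$ blocks of size $\ell$ with exponent $\kappa$, and singletons with exponent $0$. The second product in (4) contributes only its constant term, because all other terms exceed a prescribed exponent. Since $(1+y)^\ell=1+y^\ell$, each block of size $\ell$ contributes $\binom{m+n+\kappa-1}{\kappa}=1$. Each singleton contributes $1$.

For claim 2, let $\kappa=m-1=2^s$. Use one block of size $\kappa$, one of size $\kappa/2$, and otherwise blocks of size $2\kappa$, all with exponent $\kappa$. We may compute modulo all $y_a^{2\kappa}$. Then the exponent of $1+y_a$ in (4) matters only modulo $2\kappa$, where it equals $3\kappa/2-n_a$.

The blocks of size $2\kappa$ decouple, and each contributes $\binom{3\kappa/2}{\kappa}=1$. The two remaining blocks contribute
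$$[y^\kappa z^\kappa]\ (1+y)^{\kappa/2}(1+z)^\kappa\big(1+y^{\kappa/2}z^\kappa\big)^{-1}=0+1 .$$
Thus $t_1^{m-1}\cdots t_n^{m-1}$ occurs in $\omega$. ∎

**Remark 1.** For $\kappa=m-1$, the parity condition in claim 1 holds whenever $\ell$ divides $m+n-1$. For every fixed $m$, we thus have $d(n,m)\ge(m-1)(n-\ell+1)$ for infinitely many $n$.

### B. Complex Modes

Theorem 1 depends on the binary digits of $n$ and $m$. Oscillatory modes lead to integral classes, for which positivity excludes cancellation.

**Theorem 2.** *For all $n,m\ge1$,*
$$d(n,m)\ge2\Big\lfloor\frac n2\Big\rfloor\Big\lfloor\frac{m-1}2\Big\rfloor\ge\frac{(n-1)(m-2)}2 .$$

*Proof.* Let $r=\lfloor n/2\rfloor$. Choose distinct $\mu_1,\dots,\mu_r$ with $\operatorname{Re}\mu_i<0<\operatorname{Im}\mu_i$ and $|\mu_i|\le\rho$. Let the first $2r$ states be the real and imaginary parts of
$$\dot z_i=\mu_iz_i+b_i^\top u,\qquad z_i(0)=0,\qquad b_i\in\mathbb C^m,\ \|b_i\|=1 .$$
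Any remaining states are real modes with distinct eigenvalues in $[-\rho,0)$ and fixed nonzero rows of $B$. All these systems belong to $\Sigma_\rho$, and $z_i$ is complex linear in $b_i$.

A basis of $\mathcal Q$ consists of two kinds of forms. The first kind comprises the $|z_i|^2$ and the monomials in $\mathcal Q$ that involve no $z_i$. The second kind comprises the real and imaginary parts of
$$z_i^2,\qquad z_iz_j,\ \ z_i\bar z_j\ \ (i<j),\qquad gz_i, \tag{6}$$
where $g$ is an input component or a real mode.

Suppose that the experiment is universal at rest, and consider the image $V$ of $\Gamma$ over $(\mathbb{CP}^{m-1})^r$. Forms of the first kind give trivial line bundles. If each $b_i$ is replaced by $e^{\mathrm i\theta_i}b_i$, a product in (6) is multiplied by $e^{\mathrm i\langle\alpha,\theta\rangle}$, where $\alpha=2e_i$, $e_i+e_j$, $e_i-e_j$, or $e_i$. The images of its real and imaginary parts therefore span the plane bundle underlying $\bigotimes_iL_i^{\alpha_i}$. By (F1) and (F3),
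$$\sum_k(-1)^k\mathsf p_k(V^\perp)=\prod_i\frac{1}{(1-4t_i^2)(1-t_i^2)^{m+n-2r}}\prod_{i<j}\frac1{\big(1-(t_i+t_j)^2\big)\big(1-(t_i-t_j)^2\big)}. \tag{7}$$

Each factor in the last product equals
$$\exp\sum_{k\ge1}\frac{(t_i+t_j)^{2k}+(t_i-t_j)^{2k}}{k},$$
which has nonnegative coefficients and constant term $1$. Hence (7) dominates $\prod_i(1-t_i^2)^{-1}$ coefficientwise.

Put $\gamma=\lfloor(m-1)/2\rfloor$. The monomial $\prod_it_i^{2\gamma}$ has a positive coefficient in (7), and it is nonzero in cohomology because $2\gamma<m$. Thus $\mathsf p_{r\gamma}(V^\perp)\ne0$, and $T-T_{\mathrm{IRL}}\ge2r\gamma$. ∎

**Remark 2.** Theorems 1 and 2 hold even if the designer knows the Hurwitz matrix $A$ used in their proofs. The obstruction also persists without redundant inputs. For $n\ge m$, take $r=\lfloor(n-m)/2\rfloor$ above and include $e_1^\top,\dots,e_m^\top$ among the fixed rows. This gives an overhead of at least $2r\gamma$ for systems with $\operatorname{rank}B=m$.

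## IV. Universal Experiments

This section shows that the lower bounds have the right order, and it identifies the cases without overhead.

### A. Generic Inputs

We need three auxiliary results, which are proved in Appendices B–D.

**Lemma 3.** *Let $(A,B)$ be controllable, $\varrho(A)h<\pi$, $N\ge n+1$, and $0\ne q\in\mathcal Q$. For $x(0)=0$, the map $w_1\mapsto\int_{I_1}q\,dt$ is a nonzero quadratic form.*

**Lemma 4.** *Let $\Theta$ be a smooth manifold. For $j=1,\dots,T$, let $F_j(\theta,w_1,\dots,w_j)$ be smooth and of degree at most two in $w_j$. Call $j$ active for $\theta$ if $F_j$ is nonconstant in $w_j$ for all $w_1,\dots,w_{j-1}$. For almost every $w$, the equations $F_1=\dots=F_T=0$ have no solution $\theta$ with more than $\dim\Theta$ active indices.*

**Lemma 5.** *Suppose that an experiment satisfies the rank condition, with $x(0)=0$, for all controllable pairs with nilpotent $A$. Then it is universal at rest for $\Sigma_r$ for some $r>0$.*

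**Theorem 3.** *Let $N\ge n+1$.*

1. *If $h<\pi/\rho$ and $T\ge T_{\mathrm{IRL}}+(m+1)n$, then almost every grid experiment is universal.*
2. *If $T\ge T_{\mathrm{IRL}}+(m-1)n$, then almost every $w$ gives a grid experiment that is universal at rest for all sufficiently small $h$.*

*Proof.* Let $(A,B)$ be controllable, and let $c_1,\dots,c_m$ be the columns of $B$. Let $V_i$ be the smallest $A$-invariant subspace containing $c_1,\dots,c_i$, with $V_0=0$, and put $k_i=\dim V_i-\dim V_{i-1}$. The vectors $A^lc_i$ with $0\le l<k_i$ form a basis of $\mathbb R^n$.

In this basis, $(A,B)$ is determined by the coordinates of the vectors $A^{k_i}c_i\in V_i$, and every choice of these coordinates gives a controllable pair. Up to similarity, the controllable pairs are thus covered by finitely many affine families, each with at most $mn$ parameters.

The matrix $A$ is nilpotent if and only if $A^{k_i}c_i\in V_{i-1}$ for all $i$. The controllable pairs with nilpotent $A$ are therefore covered by families with at most $\sum_i\dim V_{i-1}\le(m-1)n$ parameters.

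For claim 1, let $\theta$ comprise the parameters of one family, restricted to $\varrho(A)h<\pi$, together with $x(0)$ and a form $q$ in the unit sphere of $\mathcal Q$. Then
$$\dim\Theta\le(m+1)n+T_{\mathrm{IRL}}-1<T .$$
Let $F_j=\int_{I_j}q\,dt$. Its quadratic part in $w_j$ is the form of Lemma 3, so every index is active. By Lemma 4, for almost every $w$ no member of the family has a nontrivial kernel of $\Gamma$.

For claim 2, apply the same argument with $h=1$ and $x(0)=0$ to the nilpotent families. Lemma 5 and a rescaling of time complete the proof. ∎

**Corollary 1.** *For all $n,m\ge1$,*
$$2\Big\lfloor\frac n2\Big\rfloor\Big\lfloor\frac{m-1}2\Big\rfloor\le d(n,m)\le(m-1)n .$$
*If $m=2^s+1$ with $s\ge1$ and $n\equiv3\cdot2^{s-1}\pmod{2^{s+1}}$, then*
$$T_{\mathrm r}(n,m)=\frac{n(n+1)}2+(2m-1)n .$$

*Proof.* Combine Theorems 1–3. ∎

### B. Scalar Systems and Division Algebras

For $n=1$, designed inputs can improve on Theorem 3. Note that $T_{\mathrm{IRL}}=m+1$ in this case.

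**Theorem 4.** *Let $m\ge2$.*

1. *Let $J_1,\dots,J_\sigma\in\mathbb R^{m\times m}$ be skew-symmetric. Suppose that $f^\top J_lb=0$ for all $l$ only if $f$ and $b$ are linearly dependent. Then $T_{\mathrm r}(1,m)\le\sigma+2$.*
2. *If $m\notin\{2,4,8\}$, then $d(1,m)\ge1$, and $\mathbb{RP}^{m-1}$ immerses in Euclidean space of dimension $T_{\mathrm r}(1,m)-2$.*

*Proof.* For claim 1, Lemma 5 reduces the problem to the systems $\dot x=b^\top u$ with $b\ne0$. Then $x=b^\top\xi$ with $\xi(t)=\int_0^tu\,d\tau$, and
$$\int (f^\top u)\,x\,dt=f^\top\Big(\int\dot\xi\,\xi^\top dt\Big)b. \tag{8}$$

We design $\xi$ as a polygonal path. A straight move from $0$ to $v$ adds $\frac12vv^\top$ to the matrix in (8), and the return move subtracts it. The loop $0\to\alpha e_i\to\alpha e_i+e_k\to e_k\to0$ adds $\alpha(e_ke_i^\top-e_ie_k^\top)$. Loops can thus add any skew-symmetric matrix.

On $I_1$, move out and back along every coordinate axis. The matrix in (8) is then zero, while $\int_{I_1}x^2dt>0$. Hence every $q=Hx^2+(f^\top u)x$ in $\ker\Gamma$ has $H=0$.

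The hypothesis implies $\sigma\ge m-1$. Put $v_l=e_l$ for $l\le m$ and $v_l=0$ for $l>m$, and let $J_{\sigma+1}=-\sum_{l\le\sigma}J_l$. Fix $c>0$. For $l=1,\dots,\sigma+1$, use $I_{l+1}$ to return to the origin, traverse loops, and move to $v_l$. Choose the loops so that the matrix accumulated over $I_1,\dots,I_{l+1}$ is $\frac12v_lv_l^\top+cJ_l$. Then $q\in\ker\Gamma$ requires
$$\tfrac12(f^\top v_l)(b^\top v_l)+c\,f^\top J_lb=0,\qquad l=1,\dots,\sigma+1. \tag{9}$$

Summing (9) gives $f^\top b=0$. By compactness, $\max_{l\le\sigma}|f^\top J_lb|\ge\eta>0$ for all orthonormal pairs $f,b$. For $c>1/(2\eta)$, (9) therefore forces $f=0$.

For claim 2, apply the construction in Lemma 1 to (5) and a shortest experiment. It gives a trivial bundle $\mathbb R\oplus L^{\oplus m}\oplus V^\perp$ over $\mathbb{RP}^{m-1}$, where $V^\perp$ has rank $d(1,m)$.

By [20, Th. 7.4], $L^{\oplus m}$ is stably trivial only if $2^\varphi$ divides $m$. Here $\varphi$ counts the integers in $\{1,\dots,m-1\}$ congruent to $0,1,2$, or $4$ modulo $8$. For $m\ge2$, this happens only for $m\in\{2,4,8\}$. Hence $d(1,m)\ge1$ in all other cases.

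Finally, $L^{\oplus m}$ is the sum of the tangent bundle and a trivial line bundle [19, Th. 4.5]. So $V^\perp$ is a stable inverse of the tangent bundle. By Hirsch's theorem [21], a stable inverse of positive rank yields an immersion whose codimension is that rank. The ambient dimension is $m-1+d(1,m)=T_{\mathrm r}(1,m)-2$. ∎

**Corollary 2.** *An experiment with $T_{\mathrm{IRL}}$ samples that is universal at rest exists if and only if $m=1$, or $n=1$ and $m\in\{2,4,8\}$.*

*Proof.* For $m=1$, use Theorem 3. For $n=1$ and $m=2,4,8$, let $J_1,\dots,J_{m-1}$ be left multiplication by the imaginary units of the complex numbers, quaternions, or octonions. For a unit vector $b$, the vectors $b,J_1b,\dots,J_{m-1}b$ form an orthonormal basis. Theorem 4 gives $T_{\mathrm r}\le m+1$, and it excludes all other $m\ge2$ when $n=1$.

For $n\ge2$ and $m\ge3$, Theorem 2 gives $d\ge2$. For $m=2$ and odd $n\ge3$, Theorem 1 with $\kappa=1$ and $\ell=2$ gives $d\ge n-1$. For $m=2$ and even $n$, we have $[t_1]\omega=n+1=1$ in $\mathbb F_2$, so Lemma 1 and (5) give $d\ge1$. ∎

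**Remark 3.** For $m=2^s+1$, we obtain $T_{\mathrm r}(1,m)=2m-1$. The lower bound follows from $[t^{m-2}](1+t)^{-m}=1$. For the upper bound, apply Theorem 4 to the $2m-3$ coefficients of the Wronskian $f'b-fb'$ of two polynomials of degree less than $m$.

## V. Unknown Initial States

Since $T_{\mathrm u}\ge T_{\mathrm r}$, all previous lower bounds remain valid for unknown initial states. The initial state also acts as an additional column of $B$. This strengthens the obstruction for almost all inputs and extends it to single-input systems.

**Theorem 5.** *Let $m\ge1$ be a power of two, let $2m$ divide $n$, and let $N\ge n+1$ and $h>0$. If $T<T_{\mathrm{IRL}}+mn$, then the universal grid experiments form a set of measure zero.*

*Proof.* Appending samples preserves universality, so we may assume $T=T_{\mathrm{IRL}}+mn-1$. Fix $A=\operatorname{diag}(\lambda_i)$ with real $|\lambda_i|<\min\{\rho,\pi/h\}$ and pairwise distinct sums $\lambda_i+\lambda_l$, $i\le l$.

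The state $x_i=b_i^\top\xi_i+x_i(0)e^{\lambda_it}$ is linear in $\beta_i=(b_i,x_i(0))\in S^m$. Apply Lemma 2 with blocks of size $2m$ and exponent $m$. The blocks decouple, and each contributes $\binom{n-1}{m}$, which is odd. Thus $t_1^m\cdots t_n^m$ occurs in $\omega$. By Lemma 1 with $M=m+1$, every experiment violates the rank condition at some $\beta$.

It remains to show that, for almost every $w$, this cannot happen at an uncontrollable system. Fix a nonempty set $U=\{i:b_i=0\}$ of size $p$. After sign changes, $x_i=e^{\lambda_it}$ for $i\in U$. The other states $x_{\mathrm c}$ form a controllable system. Let $\theta$ comprise the $\beta_i$ with $i\notin U$ and a unit form $q$, so that
$$\dim\Theta=m(n-p)+T_{\mathrm{IRL}}-1<T-(p-1). \tag{10}$$
Let $F_j=\int_{I_j}q\,dt$, and write
$$q=q_{\mathrm c}(x_{\mathrm c},u)+\sum_{i\in U}x_i\,\ell_i(x_{\mathrm c},u)+q_U(x_U)$$
with linear forms $\ell_i$. We use below that a nontrivial sum of $k$ distinct real exponentials has at most $k-1$ real zeros.

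*Case 1: $q_{\mathrm c}\ne0$.* Every index is active by Lemma 3.

*Case 2: $q_{\mathrm c}=0$ and some $\ell_i\ne0$.* Then $F_j$ is affine in $w_j$, with linear part $\sum_{i\in U}e^{\lambda_i(j-1)\delta}g_i(w_j)$. Here
$$g_i(w_1)=\int_0^\delta e^{\lambda_it}\,\ell_i(x_{\mathrm c},u)\,dt$$
is evaluated for $x_{\mathrm c}(0)=0$.

If $g_i\equiv0$, the delay argument of Appendix B shows that the integral over the last hold interval vanishes for every state and input value. Regarding $\ell_i$ as a row vector, this gives $\ell_i\int_0^he^{(\lambda_iI+\hat A)t}dt=0$, where $\hat A$ is the matrix (13) of the controllable part. The integral is invertible because $\lambda_iI+\hat A$ has real eigenvalues. Hence $\ell_i=0$.

So some $g_i$ is nonzero, and at most $p-1$ indices are inactive.

*Case 3: $q=q_U$.* Then $F_j$ is independent of $w$. As a function of $j$, it is a nontrivial sum of at most $n(n+1)/2\le T$ distinct exponentials, so $\Gamma q\ne0$.

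By (10) and Lemma 4, Cases 1 and 2 produce no kernel element for almost every $w$. There are finitely many sets $U$, which proves the claim. ∎

**Remark 4.** Persistency of excitation is an open condition on $w$. In the setting of Theorem 5, every satisfiable open condition that guarantees the IRL rank needs at least $mn$ additional samples, which is the overhead that suffices for CL.

## VI. Tests for Universality

### A. Persistency of Excitation

A sequence in $\mathbb R^m$ is persistently exciting of order $L$ if its segments of length $L$ span $\mathbb R^{mL}$.

**Proposition 1.** *Let $(A,B)\in\Sigma_\rho$, $h<\pi/\rho$, and $L,N\ge1$. There are an initial state and a grid experiment whose input values are persistently exciting of order $L$, but for which the rank condition fails.*

*Proof.* Let $x_{k+1}=A_dx_k+B_du_k$ be the discretized system, and choose $c$ with $c^\top B_d\ne0$. Choose an invertible $D$ with first row $c^\top B_d$ and a matrix $C$ with first row $c^\top A_d$.

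Let $v_k\in\{\pm1\}^m$ be persistently exciting of order $n+L$, for example by concatenating all sign patterns of that length. Choose $x_0$ with $c^\top x_0=1$, and set $u_k=D^{-1}(v_k-Cx_k)$.

The resulting system with input $v$ is controllable. By [2, Cor. 2], the vectors $(x_k,v_k,\dots,v_{k+L-1})$ span $\mathbb R^{n+mL}$. They are mapped to $(u_k,\dots,u_{k+L-1})$ by a fixed surjective linear map, so $u$ is persistently exciting of order $L$.

However, $(c^\top x_k)^2=1$ for all $k$. The form $q=2(c^\top x)\,c^\top(Ax+Bu)$ is the time derivative of $(c^\top x)^2$ and therefore lies in $\ker\Gamma$. It is nonzero by controllability. ∎

### B. Computational Hardness

The next result excludes every other exact polynomial-time test, unless P = NP.

**Theorem 6.** *Let $n=1$. Given $m$, a rational $\rho>0$, and a grid experiment with $h=N=1$ and integer input values, it is coNP-hard to decide whether the experiment is universal. The same holds for universality at rest.*

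*Proof.* We reduce from the NP-complete problem Partition [22]. Given positive integers $s_1,\dots,s_m$ with $m\ge2$, it asks whether $\sum_i\pm s_i=0$ for some choice of signs.

Put $K=1+\sum_is_i$ and $S=K\sum_{i=1}^m2^i$. Let $\mathcal V\subset\mathbb Z^m$ consist of the vectors
$$v(\tau)=(1,\tau,\dots,\tau^{m-2},\tau^m-S\tau^{m-1})^\top$$
for the $2m$ distinct numbers $\tau=K2^i\pm s_i$.

For $b\ne0$, the polynomial $b^\top v(\tau)$ has at most $m$ roots. A set of $m$ distinct numbers is the root set of such a polynomial if and only if its sum is $S$.

Consider a subset that contains $c_i\in\{0,1,2\}$ numbers of the $i$th pair. Its sum differs from $K\sum_ic_i2^i$ by less than $K$. The sum can thus equal $S$ only if $\sum_i(c_i-1)2^i=0$, which forces all $c_i=1$. Consequently, Partition is solvable if and only if $\mathcal V$ is covered by two hyperplanes through the origin.

For each $v\in\mathcal V$, apply the four input values $v,-v,-v,v$, so that $T=8m$. Consider $\dot x=ax+b^\top u$ and $q=Hx^2+(f^\top u)x$, and write $\beta=b^\top v$ and $\phi=f^\top v$. For $a=0$, the four entries of $\Gamma q$ belonging to $v$ are
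$$H\big(x_0^2+x_0\beta+\tfrac{\beta^2}3\big)\pm\phi\big(x_0+\tfrac\beta2\big),\qquad H\big(x_0^2-x_0\beta+\tfrac{\beta^2}3\big)\mp\phi\big(x_0-\tfrac\beta2\big). \tag{11}$$

If Partition is solvable, let $b$ and $f$ be the normals of the two hyperplanes, and let $H=x_0=0$. Then (11) vanishes for all $v$, so the experiment is not universal at rest for any $\rho$.

Suppose that Partition is unsolvable. Let $R$ be an integer bound of polynomial bit length on all $\|v\|$, and put $\gamma=(mR)^{-m}$. A nonsingular integer matrix has determinant of modulus at least one. Hence, for every vector $g$, each spanning subset of $\mathcal V$ contains a $v$ with $|g^\top v|\ge\gamma\|g\|$.

Normalize $\|b\|^2+x_0^2=H^2+\|f\|^2=1$. The set $\{v:|\phi|<\gamma\|f\|\}$ does not span $\mathbb R^m$, so its complement in $\mathcal V$ does. There is thus a $v$ with $|\phi|\ge\gamma\|f\|$ and $x_0^2+\beta^2\ge\gamma^2$.

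For this $v$, the four numbers in (11) have sum $4H(x_0^2+\beta^2/3)$. The differences within the two pairs have moduli $|\phi|\,|2x_0\pm\beta|$. Therefore, at $a=0$,
$$\|\Gamma q\|_\infty\ge\max\{|H|\gamma^2/3,\ \|f\|\gamma^2/2\}\ge\gamma^2/5. \tag{12}$$

Let $x^a$ denote the state for the parameter $a$. Then $|x^0|\le2R$ and
$$x^a(t)-x^0(t)=a\int_0^te^{a(t-\tau)}x^0(\tau)\,d\tau .$$
For $|a|T\le1/2$, this gives $|x^a-x^0|\le4|a|TR\le2R$. Each entry of $\Gamma q$ then changes by at most $28|a|TR^2$.

By (12), the experiment is universal for $\rho=\gamma^2/(150TR^2)$. All numbers in the construction have polynomial bit length. ∎

## VII. Discussion

Table I lists values that follow from Sections III and IV.

**Table I.** Least number of samples for universality at rest.

| $(n,m)$ | $(1,8)$ | $(1,9)$ | $(3,2)$ | $(4,2)$ | $(3,3)$ | $(6,5)$ | $(12,9)$ |
|---|---|---|---|---|---|---|---|
| $T_{\mathrm{IRL}}$ | 9 | 10 | 12 | 18 | 15 | 51 | 186 |
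| $T_{\mathrm r}$ | 9 | 17 | 14–15 | 19–22 | 21 | 75 | 282 |

The simulations in [1] use $n=4$ and $m=2$. For these dimensions, consider a single trajectory with unknown initial state, $N\ge5$, and $h<\pi/\rho$. Almost every grid experiment with $T\le25$ fails on some controllable system and initial state, whereas almost every one with $T\ge30$ is universal.

The overhead is the price of a guarantee for all systems at once. For one fixed controllable system and initial state, Lemmas 3 and 4 show that almost every such grid experiment with $T_{\mathrm{IRL}}$ samples succeeds. The lower bounds do not cover adaptive experiments, restarts from chosen nonzero states, or methods based on weaker rank conditions, such as [9].

We have not determined $d(n,m)$ in all dimensions. For large $n$ and $m$, the general bounds differ by a factor of about two. For $m=2$ and even $n$, we only obtain $1\le d\le n$. Moreover, the hold time in claim 2 of Theorem 3 comes from a compactness argument and is not explicit.

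## VIII. Conclusion

The IRL rank condition can be guaranteed by input design, but apart from the cases in Corollary 2, not with the minimal number of samples. For $n\ge2$ and $m\ge3$, the unavoidable overhead has order $mn$, and for systems at rest it is known exactly in a two-parameter family of dimensions. In contrast to persistency of excitation, the exact condition on the input admits no polynomial-time test unless P = NP. The remaining dimensions and robustness to noise are left open.

## Appendix

### A. Proof of Lemma 2

We work over $\mathbb F_2$. Let $\nu=m+n-1$ and $\eta_i=t_i/(1+t_i)$. Then $1+t_i+t_j=(1+t_i)(1+t_j)(1+\eta_i\eta_j)$. Expanding each $(1+\eta_i\eta_j)^{-1}$ gives
$$\omega=\sum_G\prod_it_i^{d_i}(1+t_i)^{-\nu-d_i},$$
where $G$ runs over the loopless multigraphs on $\{1,\dots,n\}$ and $d_i$ is the degree of vertex $i$. Hence
$$[t^k]\omega=\sum_G\prod_i\binom{\nu+k_i-1}{k_i-d_i},$$
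where binomial coefficients with a negative lower index are zero.

Identify each block with a vector space over $\mathbb F_2$, and let the product of these groups act by translations. The action preserves the summand, and every orbit size is a power of two. Only invariant multigraphs therefore contribute.

An invariant multigraph is specified by two kinds of multiplicities:

- There is one multiplicity for each of the $n_a-1$ nonzero differences within block $a$. It is added to every degree in that block.
- There is one multiplicity $e_{ab}$ for each pair of blocks. It adds $e_{ab}n_b$ to every degree in block $a$ and $e_{ab}n_a$ to every degree in block $b$.

The $n_a$ binomial coefficients of a block with degree $d$ are equal. Over $\mathbb F_2$, their product is thus $[y_a^{\kappa_a}]\,y_a^d(1+y_a)^{\nu+\kappa_a-1}$. Summing over the first kind of multiplicity gives the factor $(1+y_a)^{-(n_a-1)}$. Summing over $e_{ab}$ gives $(1+y_a^{n_b}y_b^{n_a})^{-1}$. This is (4). ∎

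### B. Proof of Lemma 3

Suppose that the integral over $[0,Nh]$ vanishes for all inputs. Delaying the input by one hold interval shows that the integral over $[0,(N-1)h]$ also vanishes for all inputs. Hence so does the integral over the last hold interval.

The discretized system is controllable and $N-1\ge n$. The state and the input value at the start of that interval are therefore arbitrary. Write $q=z^\top Mz$ with $z=(x,u)$ and symmetric $M$, and let
$$\hat A=\begin{bmatrix}A&B\\0&0\end{bmatrix}. \tag{13}$$
Then $\int_0^he^{\hat A^\top t}Me^{\hat At}\,dt=0$.

The eigenvalues of this linear operator on $M$ are $\int_0^he^{(\mu+\mu')t}dt$, where $\mu$ and $\mu'$ are eigenvalues of $\hat A$. They are nonzero because $|\mu+\mu'|h<2\pi$. Thus $M=0$, a contradiction. ∎

### C. Proof of Lemma 4

Consider such a solution $(\theta,w)$, and select $\dim\Theta+1$ active indices. For each of them, let $G_j=F_j$ if the gradient of $F_j$ in $w_j$ is nonzero at this point. Otherwise, $F_j$ has a nonzero Hessian in $w_j$. In that case, let $G_j$ be a first partial derivative of $F_j$ in $w_j$ whose gradient in $w_j$ is nonzero.

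All $G_j$ vanish at $(\theta,w)$. Their Jacobian with respect to $w$ has full row rank, since $G_j$ does not depend on $w_{j+1},\dots,w_T$.

There are finitely many possible selections. The solutions in question thus lie in finitely many submanifolds of codimension $\dim\Theta+1$. Each has dimension $\dim w-1$, so its projection to the space of inputs has measure zero. ∎

### D. Proof of Lemma 5

The set
$$\mathcal Z=\{(A,B):AA^\top+BB^\top=I,\ \varrho(A)\le\tfrac12\}$$
is compact. Its elements are controllable, because $I=\sum_{l\ge0}A^lBB^\top(A^\top)^l$. Conversely, every pair in $\Sigma_{1/2}$ is similar to an element of $\mathcal Z$, as is seen by normalizing this Gramian to the identity.

The elements of $\mathcal Z$ that violate the rank condition for $x(0)=0$ form a closed subset, which contains no nilpotent $A$. By compactness, $\varrho(A)>r$ on this subset for some $r\in(0,\frac12]$. The experiment is then universal at rest for $\Sigma_r$. ∎
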